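# The sharp index condition for directions of 2-regularity in optimization with degenerate equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimality conditions for a degenerate equality constraint are derived along directions of 2-regularity, that is, along regular zeros of a quadratic map $Q$ with values in $\mathbb R^r$. A classical theorem provides such a zero if every nontrivial linear combination of the components of $Q$ has negative index at least $r$. We prove that index $r-1$ suffices when $r$ is even and $r\ge4$. This determines the optimal bound for every $r$: it is $r-1$ for even $r\ge4$, and $r$ for odd $r$ and for $r=2$. For any $r\ge2$, index $r-1$ also suffices unless the combinations of rank exactly $2r-2$ form a set of codimension at most one. For twice differentiable constraints with finitely many components, we deduce the sharp index condition under which a degenerate feasible point is a limit of regular ones. We also obtain a multiplier rule for locally Lipschitz multiobjective problems in which an index condition replaces 2-regularity.

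**Keywords** Degenerate equality constraints · 2-regularity · Regular zeros of quadratic maps · Index of a quadratic form · Nonsmooth multiobjective optimization

**Mathematics Subject Classification** 49K27 · 90C29 · 90C46 · 14P25

## 1 Introduction

This paper is motivated by the problem

$$\text{Minimize } (f_1(x),\dots,f_p(x))\ \text{ subject to } g_i(x)\le0,\ i\in I,\ \text{ and } h(x)=0. \tag{P}$$

Here the data are defined on an open subset of a Banach space $X$, the set $I$ is finite, and $h$ takes values in $\mathbb R^r$.

If $h'(\bar x)=0$ at a feasible point $\bar x$, the leading term of the constraint is the quadratic map $Q(v)=h''(\bar x)(v)(v)$. A *regular zero* of $Q$, or *direction of 2-regularity*, is a vector $v$ such that $Q(v)=0$ and $Q'(v)$ is onto. The optimality conditions of Tret'yakov [16] and Avakov [7] are obtained along these directions. A single regular zero also makes a smooth $h$ open at $\bar x$; see [3, Chap. 20] and [8].

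Constantin [11,12] derived necessary conditions for weak local minima and for strict local minima of order two of (P), with locally Lipschitz objectives and inequality constraints. Her results for degenerate $h$ assume that every nonzero zero of $Q$ is regular, and they give information only along such zeros. Lemma 1 of [12] tests whether a given direction is regular. We ask when a regular zero must exist.

The classical answer comes from the work of Agrachev and Sarychev [1,4]; see [3, Chap. 20]. If

$$\operatorname{ind}(\lambda\cdot Q)\ge r\quad\text{for all }\lambda\ne0,$$

where $\operatorname{ind}$ is the negative index of inertia, then $Q$ has a regular zero. Index bounds of this kind are central to second-order conditions for abnormal problems [4,5]. Further sufficient conditions for regular zeros were given by Arutyunov and Karamzin [6]. To our knowledge, the optimal uniform bound has not been determined.

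We show that it is

$$\theta(r)=\begin{cases} r-1,& r\text{ even and } r\ge4,\\ r,& r\text{ odd, or } r=2.\end{cases} \tag{1}$$

Elementary examples show that no smaller bound works. The main result is that $r-1$ suffices for even $r\ge4$.

The topological part of our proof follows the approach of Agrachev [1] and Agrachev and Lerario [2], which studies the zero set through the negative cones of the forms $\lambda\cdot Q$. However, a degree argument does not distinguish a simple zero from a triple one. We show that, in the absence of regular zeros, such multiple zeros must fill linear spaces of a very special kind. We then exclude these spaces by parity arguments.

Sect. 2 contains definitions and three local lemmas. Sect. 3 describes maps of index $r-1$ without regular zeros. Sect. 4 proves the main result, and Sect. 5 returns to problem (P).

## 2 Preliminaries

Let $X$ be a real vector space. A quadratic map $Q:X\to\mathbb R^r$ has the form $Q(x)=Q(x,x)$, with $Q(\cdot,\cdot)$ symmetric and bilinear. Thus $Q'(x)=2Q(x,\cdot)$. We write $\lambda Q=\lambda\cdot Q$ and $V=Q^{-1}(0)$, and we denote the unit sphere of $\mathbb R^r$ by $S$.

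The index of a quadratic form is the supremum of the dimensions of subspaces on which it is negative definite. Put
$$i(Q)=\min_{\lambda\in S}\operatorname{ind}\lambda Q,\qquad Z=Z(Q)=\{\lambda\in S:\operatorname{rank}\lambda Q\le 2r-2\}.$$

**Definition 1** The *multipliers* of a zero $x$ are the vectors $\lambda$ with $\lambda Q(x,\cdot)=0$. The dimension of the space of multipliers is the *corank* of $x$, so regular zeros are those of corank $0$. The map $Q$ is *admissible* if $i(Q)\ge r-1$.

For admissible $Q$, both indices of inertia of each $\lambda Q$, $\lambda\in S$, are at least $r-1$. Its rank is therefore at least $2r-2$. Admissibility is preserved if we delete $j<r$ components and restrict the others to a subspace of codimension $j$.

By compactness of $S$, an admissible map remains admissible on some finite-dimensional subspace $X'$. The algebraic sets $Z(Q|_{X'})$ decrease as $X'$ grows. By Hilbert's basis theorem, we can therefore arrange that $Z(Q|_{X'})=Z(Q)$. A regular zero of the restriction is a regular zero of $Q$. Hence, in the lemmas and proofs of Sects. 2–4, we take $X=\mathbb R^n$ and write $\lambda Q(x)=\langle A_\lambda x,x\rangle$ with $A_\lambda$ symmetric.

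We use transversality, as well as dimension theory and analytic curve selection for semialgebraic sets [9]. We also use the following standard facts; see [13,14].

* **(T1)** A real vector bundle of rank $k$ over a $k$-manifold has a nowhere zero section if the manifold has no compact component, or if it is $S^k$ with $k\ge3$ odd.
* **(T2)** If a continuous map $\mathbb{RP}^k\to\mathbb R^k$ has finitely many zeros, the sum of their local degrees is even. If an odd continuous map $S^k\to\mathbb R^k$ has finitely many zeros, the sum taken over one zero from each antipodal pair is odd.
* **(T3)** A continuous map $S^k\to\mathbb R^{k+1}\setminus\{0\}$ has odd degree if it is odd, and even degree if it is even.

A function *changes sign at* a point if it takes both signs in every neighborhood of that point.

Let $x$ be a zero of corank one with unit multiplier $\lambda$, and let $\pi$ be the orthogonal projection onto $\lambda^\perp$. Near $x$, the set $M=\{\pi Q=0\}$ is a manifold of dimension $n-r+1$. The set $V$ is locally the zero set of the *reduced function* $\rho=\lambda Q|_M$.

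**Definition 2** A zero $x$ of corank one is *flat* if $\lambda Q$ vanishes on $\ker Q'(x)$. It is *crossing* if $\rho$ changes sign at $x$.

The unit multipliers of a flat zero belong to $Z$, because $\ker Q'(x)$ has codimension $r-1$.

**Lemma 1** *Suppose that $Q$ has no regular zero. Let $x$ be a zero of corank one, with reduced function $\rho$.*

*i) Every zero $x'$ near $x$ has corank one and is a critical point of $\rho$. If $\rho$ changes sign at $x'$, then $x'$ is flat.*

*ii) Suppose that $V$ is a manifold of codimension $r$ near $x$, and let $D$ be an $r$-disc transversal to $V$ at $x$. The local degree of $Q|_D$ at $x$ is $\pm1$ if $x$ is crossing, and $0$ otherwise.*

*Proof* i) Since $\pi Q$ is a submersion near $x$, the corank of $x'$ is at most one. As $x'$ is not regular, its corank is one and $d\rho(x')=0$. It has a multiplier $\lambda'\in\lambda+\lambda^\perp$, and $\lambda'Q=\rho$ on $M$. Thus the Hessian of $\rho$ at $x'$ is $2\lambda'Q|_{\ker Q'(x')}$.

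Suppose this Hessian is nonzero. Replacing $\rho$ by $-\rho$ if necessary, we have $\partial_t^2\rho>0$ near $x'$ for some coordinate $t$. Then $\rho$ is positive at both ends of a short $t$-segment through $x'$, and of all nearby parallel segments. If $\rho$ changes sign at $x'$, it is negative somewhere on one of these segments. By strict convexity it has a simple zero there. This is a regular zero of $Q$, a contradiction.

ii) There are coordinates $(v,t)$ on $D$, with $v=\pi Q$, in which $Q=(v,G(v,t))$. Its local degree is that of $(v,G(0,t))$. The $t$-axis crosses the hypersurface $V\subset M$ transversally, so $G(0,t)$ has the signs of $\rho$ on the two sides of $V$. □

In the next two lemmas, a zero of any smooth map is called regular if the derivative there is onto.

**Lemma 2** *If $(q_1,q_2):\mathbb R^n\to\mathbb R^2$ is admissible and $\ell\neq0$ is a linear form, then $(\ell+q_1,q_2)$ has a regular zero.*

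*Proof* Suppose first that some regular zero $v$ of $q_2$ satisfies $\ell(v)q_1(v)\ne0$. Then $-\ell(v)v/q_1(v)$ is a zero of $(\ell+q_1,q_2)$. The derivative there sends $v$ to $(-\ell(v),0)$, and its second component is nonzero. This zero is regular.

Otherwise $\ell q_1$ vanishes on the regular zeros of $q_2$, which are dense in its zero set. The indefinite form $q_2$ is squarefree, and each of its irreducible factors changes sign. Hence $q_2$ divides $\ell q_1$. Admissibility gives $q_1\notin\mathbb Rq_2$, so $q_2=\ell\beta$ and $q_1=\beta\gamma$ for linear forms $\beta,\gamma$. Every nontrivial combination of $q_1,q_2$ is indefinite, so $\ell,\beta,\gamma$ are linearly independent. Any point with $\beta=1$ and $\ell=\gamma=0$ is a regular zero. □

The classical proof of the index theorem passes from a singular zero to a quadratic map with fewer components. We need a version of this reduction along an arc.

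Let $x(\tau)$ be an analytic arc of zeros that has corank one for small $\tau>0$. The Smith normal form gives invertible analytic matrices $U(\tau),T(\tau)$ and integers $0\le a_1\le\dots\le a_{r-1}$ such that
$$U(\tau)\,Q'(x(\tau))\,T(\tau)\,y=(\tau^{a_1}y_1,\dots,\tau^{a_{r-1}}y_{r-1},0).$$
For integers $j\ge1$, put $k_j=1+\#\{i\le r-1:a_i\ge j\}$. Then $k_1$ is the corank of $x(0)$, and

$$\sum_{i=1}^{r-1}a_i=\sum_{j\ge1}(k_j-1). \tag{2}$$

**Lemma 3** *Let $Q$ be admissible without regular zeros. For every such arc and every $j\ge1$, there is an admissible map into $\mathbb R^{k_j}$ without regular zeros. Moreover, $k_j\ne2$.*

*Proof* Set $a_i=\infty$ for $i\ge r$, and let $\widehat Q(y)=U(0)Q(T(0)y)$. Fix a real number $c>0$. Let $D_\tau$ be the diagonal matrix whose $i$-th entry is $\tau^{2c-a_i}$ if $a_i<c$, and $\tau^c$ otherwise. As $\tau\downarrow0$, the matrix $\tau^{-c}D_\tau$ tends to the coordinate projection $P_c$ that deletes the $y_i$ with $a_i<c$. Hence the polynomial maps
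$$y\mapsto\tau^{-2c}\,U(\tau)\,Q\big(x(\tau)+T(\tau)D_\tau y\big)$$
converge coefficientwise to the map $G$ given by
$$G_i(y)=\begin{cases}y_i+\widehat Q_i(P_cy),&a_i\le c,\\ \widehat Q_i(P_cy),&a_i>c.\end{cases}$$

Regular zeros persist under small perturbations, so $G$ has none. If $a_i<c$, the variable $y_i$ occurs only in $G_i$, and the equation $G_i=0$ can be solved for it. Thus the components with $a_i\ge c$, restricted to the range of $P_c$, form a map without regular zeros.

For $c=j-\frac12$, this map is quadratic and admissible, and it has $k_j$ components. If $k_j=2$, take $c=a_{r-1}$ instead. The resulting map is $(y_{r-1}+\widehat Q_{r-1},\widehat Q_r)$, which contradicts Lemma 2. □

## 3 Maps of index $r-1$ without regular zeros

**Lemma 4** *Let $Q$ be admissible and $r\ge2$. Suppose that $Z\ne S$, or that $r$ is even and $r\ge4$. Then there is a continuous map $\sigma:S\to\mathbb R^n$ with $\lambda Q(\sigma(\lambda))<0$ for all $\lambda$. In particular, $Q\circ\sigma$ has degree $\pm1$.*

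*Proof* If $Z=S$, the negative eigenspaces of the $A_\lambda$ form a bundle of rank $r-1$ over $S$, and (T1) gives $\sigma$.

Let $Z\ne S$. Then $C=\{\lambda\in S:\operatorname{ind}\lambda Q=r-1\}$ is a compact proper subset of $S$. On $C$, the $(r-1)$-st smallest eigenvalue of $A_\lambda$ is negative and the next one is nonnegative. The eigenspaces of the $r-1$ smallest eigenvalues therefore form a bundle over a proper open subset of $S$ containing $C$. By (T1), this bundle has a nowhere zero section.

Put $A_\lambda^-=(|A_\lambda|-A_\lambda)/2$. Approximating the section on $C$, we find a polynomial map $z$ with $A_\lambda^-z(\lambda)\ne0$ on $C$. The semialgebraic set
$$\{(\lambda,v)\in(S\setminus C)\times\mathbb R^n:A_\lambda^-(z(\lambda)+v)=0\}$$
has dimension at most $(r-1)+(n-r)<n$. So, for some small $v$, the vector $\sigma(\lambda)=A_\lambda^-(z(\lambda)+v)$ is nonzero for every $\lambda\in S$. It lies in the negative eigenspace of $A_\lambda$, as required.

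Finally, the inequality $\lambda Q(\sigma(\lambda))<0$ makes $Q\circ\sigma$ homotopic in $\mathbb R^r\setminus\{0\}$ to $\lambda\mapsto-\lambda$. □

**Proposition 1** *Let $Q$ be admissible without regular zeros, and let $r\ge2$.*

*i) Suppose that $Z\ne S$. There is a closed semialgebraic cone $V_0=-V_0$ of dimension less than $n-r$ such that $V\setminus V_0$ is a manifold of dimension $n-r$ consisting of zeros of corank one. This manifold contains a crossing zero, and $\dim Z=r-2$.*

*ii) Suppose that $Z=S$ and that $r\ge4$ is even. Then the set of flat zeros has dimension $n-r+1$.*

*In both cases there is $\lambda\in Z$ such that a nonempty open subset of $\ker A_\lambda$ consists of flat zeros.*

*Proof* Let $\Gamma=\{(\lambda,x)\in S\times\mathbb R^n:A_\lambda x=0\}$. The projection of $\Gamma$ to $\mathbb R^n$ contains $V$. Its fiber over a zero of corank $k$ has dimension $k-1$.

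i) The algebraic set $Z$ has dimension at most $r-2$. Outside $Z$, the rank of $A_\lambda$ is at least $2r-1$. Hence
$$\dim\Gamma\le\max\{(r-2)+(n-2r+2),\ (r-1)+(n-2r+1)\}=n-r.$$
So $\dim V\le n-r$, and the zeros of corank at least two form a set of dimension less than $n-r$. This gives $V_0$.

After a small perturbation, the map $\sigma$ of Lemma 4 extends to a smooth map of the $r$-ball that avoids $V_0$ and is transversal to $V\setminus V_0$. Its composition with $Q$ has finitely many zeros, whose local degrees sum to $\pm1$. By Lemma 1 ii), there is a crossing zero $x\in V\setminus V_0$.

The reduced function at $x$ has opposite signs on the two sides of $V$. By Lemma 1 i), all zeros near $x$ are flat. They form a set of dimension $n-r$, covered by the spaces $\ker A_\lambda$ with $\lambda\in Z$. Each of these spaces has dimension $n-2r+2$. Therefore $\dim Z=r-2$, and the flat zeros have nonempty interior in one of the kernels.

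ii) The set $\{(\lambda,x)\in S\times\mathbb R^n:\lambda Q(x)<0\}$ is homotopy equivalent to $\mathbb R^n\setminus V$: move $\lambda$ to $-Q(x)/|Q(x)|$, as in [2, Lemma 1]. It is also homotopy equivalent to the sphere bundle of the negative eigenspaces: shrink the other components of $x$ to zero.

This $S^{r-2}$-bundle has a section, so its homotopy group $\pi_{r-2}$ is nonzero. If $\dim V\le n-r$, general position would give $\pi_{r-2}(\mathbb R^n\setminus V)=0$. Hence $\dim V\ge n-r+1$.

On the other hand, $\dim\Gamma=n-r+1$. So $V$ has exactly this dimension, and it contains a manifold of this dimension consisting of zeros of corank one. At each point of this manifold the reduced function vanishes identically, so the point is flat. As in i), the flat zeros must have nonempty interior in one of the kernels. □

Part i) already improves the classical theorem for both parities of $r$. We use the convention $\dim\emptyset=-1$.

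**Theorem 1** *Let $X$ be a real vector space, $r\ge2$, and $Q:X\to\mathbb R^r$ a quadratic map with $i(Q)\ge r-1$. Suppose that the set of unit vectors $\lambda$ with $\operatorname{rank}\lambda Q=2r-2$ has dimension less than $r-2$. Then $Q$ has a regular zero.*

*Proof* Otherwise Proposition 1 i) gives $\dim Z=r-2$. □

## 4 Regular zeros for an even number of equations

For even $r\geq 4$, the hypothesis on ranks can be removed.

**Theorem 2** *Let $X$ be a real vector space, and let $r\ge4$ be even. Every quadratic map $Q:X\to\mathbb R^r$ with $i(Q)\ge r-1$ has a regular zero.*

*Proof* Take a counterexample on $\mathbb R^n$ with the smallest even $r\ge4$. After factoring out $\{x:Q(x,\cdot)=0\}$, every nonzero zero has corank less than $r$. Put $m=r-1$, which is odd.

By Proposition 1, there is $\lambda\in Z$ such that the space $E=\ker A_\lambda$ has a nonempty open subset $O$ of flat zeros. In particular, $Q$ vanishes on $E$. Flat zeros are nonzero and $\dim E=n-2r+2$, so $n\ge2r-1$.

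**Case 1: $n\ge2r$.**

Write $\mathbb R^n=E\oplus\mathbb R^m\oplus\mathbb R^m$ so that $\lambda Q(e,a,b)=|a|^2-|b|^2$. For $e\in E$, the map $Q'(e)$ vanishes on $E$ and takes values in $\lambda^\perp\cong\mathbb R^m$. Thus
$$Q'(e)(e',a,b)=M_+(e)a+M_-(e)b,$$
where the $m\times m$ matrices $M_\pm(e)$ are linear in $e$.

For $e\in O$, flatness says that $M_+(e)a+M_-(e)b=0$ implies $|a|=|b|$. Hence $M_+(e)$ is invertible and $M_+(e)^{-1}M_-(e)$ is orthogonal. The identity $M_+M_+^T=M_-M_-^T$ therefore holds on $O$, and so on all of $E$. Consequently,

$$\det\big(Q'(e)Q'(e)^T\big)=2^m\big(\det M_+(e)\big)^2,\qquad e\in E. \tag{3}$$

Since $\dim E\ge2$, we can choose $e\in O$ and $e'\in E\setminus\mathbb Re$. The polynomial $\tau\mapsto\det M_+(e'+\tau e)$ has odd degree $m$, so it has a real root of odd multiplicity. Adding a multiple of $e$ to $e'$, we may assume that this root is $0$.

Apply Lemma 3 to the arc $x(\tau)=e'+\tau e$. The sum $\sum a_i$ is the least order of vanishing of an $m\times m$ minor of $Q'(x(\tau))$. By (3) and the Cauchy–Binet formula, it equals the multiplicity of the root, and so it is odd. By (2), some $k_j$ is even. We have $k_j\le k_1<r$ because $e'\ne0$, and $k_j\ne2$ by Lemma 3. That lemma now gives a counterexample with $4\le k_j<r$, contrary to the choice of $r$.

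**Case 2: $n=2r-1$.**

Now every $A_\lambda$, $\lambda\in S$, has a kernel of dimension at most one. Let $F\subset S$ be the set of unit multipliers of flat zeros. We divide the argument into seven steps.

*Step 1. A nonzero limit of zeros of corank one has corank one.*

Let $x\ne0$ be a zero. For each nonzero multiplier $\lambda$ of $x$, the matrix $A_\lambda$ is an automorphism of $x^\perp\cong\mathbb R^{2m}$. Three independent multipliers would therefore trivialize the sum of $2m$ copies of the tautological line bundle over $\mathbb{RP}^2$. The second Stiefel–Whitney class of this sum is nonzero, since $\binom{2m}{2}$ is odd. Hence $x$ has corank at most two. If $x$ is a limit of zeros of corank one, curve selection and Lemma 3 exclude corank two.

It follows that the set of unit flat zeros is compact. We also obtain:

$(*)$ *An analytic family of unit zeros, parametrized by a connected manifold, is flat everywhere if it is flat on a nonempty open set.*

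Indeed, the family has corank one on a dense set, hence everywhere. The multiplier line and $\ker Q'(x)$ then vary analytically, and flatness extends by the identity theorem.

*Step 2. There is an odd homeomorphism $\lambda\mapsto x(\lambda)\in\ker A_\lambda$ from $F$ onto the set of unit flat zeros.*

Let $\lambda\in F$, and let $x$ be a unit vector in $\ker A_\lambda$. Denote the negative and positive eigenspaces of $A_\lambda$ by $N$ and $P$. Both have dimension $m$. By flatness, $Q'(x)$ maps each of them isomorphically onto $\lambda^\perp$. The isomorphism
$$R=(Q'(x)|_P)^{-1}\,Q'(x)|_N:N\to P$$
does not depend on the sign of $x$.

Given a basis $u_1,\dots,u_m$ of $N$, choose $x(\lambda)=\pm x$ so that
$$x(\lambda),\ u_1,\dots,u_m,\ Ru_1,\dots,Ru_m$$
is a positively oriented basis of $\mathbb R^n$. This choice is independent of the basis of $N$ and is continuous in $\lambda$. Replacing $\lambda$ by $-\lambda$ exchanges the two blocks of $m$ vectors. Since $m$ is odd, $x(-\lambda)=-x(\lambda)$. Flat zeros have corank one, so the map is bijective. The set $F$ is compact by Step 1, so the map is a homeomorphism.

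*Step 3. We have $Z\ne S$.*

Suppose that $Z=S$. By Proposition 1 ii), $F$ has nonempty interior. As $S$ is simply connected, the lines $\ker A_\lambda$ are spanned by an analytic family of unit vectors. These vectors are zeros of $Q$ on an open set, hence everywhere. By $(*)$, $F=S$.

Every zero has a nonzero multiplier. By Step 2, $V\cap S^{2r-2}$ is therefore homeomorphic to $S^{r-1}$. By Alexander duality, $\mathbb R^n\setminus V$ has the homology of $S^{r-2}$. This contradicts the existence of $\sigma:S^{r-1}\to\mathbb R^n\setminus V$ with $\deg(Q\circ\sigma)=\pm1$.

Thus $\Delta(\lambda)=\det A_\lambda$ is a nonzero form of odd degree, and Proposition 1 i) applies. We fix the cone $V_0$ given there.

*Step 4. Local comparison of $\Delta$ with the reduced function.*

Let $\lambda_0\in F$ and $x_0=x(\lambda_0)$. Write $\mathbb R^r=\lambda_0^\perp\times\mathbb R$, with $\lambda_0=(0,1)$. By flatness, there are linear coordinates $(t,a,b)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$ with $x_0=(1,0,0)$ and
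$$Q(t,a,b)=\big(tb+P(a,b),\ a\cdot b\big),$$
where $P$ is quadratic.

On the slice $t=1$, use $v=b+P(a,b)$ as a local coordinate in place of $b$. Then
$$a\cdot b=\rho(a)+v\cdot c(a,v),\qquad \rho(a)=O(|a|^3),\qquad c(a,v)=a+O(|(a,v)|^2).$$
Here $\rho$ is the reduced function on this slice, and $c$ is analytic. For small $\mu\in\mathbb R^m$, the restriction of $(\mu,1)Q$ to the slice is
$$\rho(a)+v\cdot(\mu+c(a,v)).$$

In the variables $(a,b)$, this is a quadratic polynomial with nondegenerate quadratic part. Let $s(\mu)$ be its unique critical value. By Schur's determinant formula, $\Delta(\mu,1)$ equals $s(\mu)$ times a nonvanishing function. When $s(\mu)=0$, the critical point spans $\ker A_{(\mu,1)}$.

The critical point satisfies
$$\nabla\rho(a)+(\partial_ac)^Tv=0,\qquad \mu+c+(\partial_vc)^Tv=0.$$
Hence $v=-(\partial_ac)^{-T}\nabla\rho(a)$ and $\mu=-a+O(|a|^2)$. Thus $\mu\mapsto a$ is a local diffeomorphism, and
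$$s(\mu)=\rho(a)+\nabla\rho(a)^TB(a)\nabla\rho(a),\qquad \nabla s(\mu)=v,$$
for an analytic matrix $B$.

We absorb the last term of $s$ by a change of variables, using an argument of Tougeron [15]. For a matrix $K$, Taylor's formula gives
$$\rho(a+K\nabla\rho(a))=\rho(a)+\nabla\rho(a)^T\big(K+K^TH(a,K)K\big)\nabla\rho(a),$$
with $H$ analytic and $H(0,K)=0$. The implicit function theorem provides $K(a)$ with $K+K^THK=B(a)$. Therefore
$$s=\rho\circ\psi,\qquad \psi(\mu)=a+K(a)\nabla\rho(a),$$
and $\psi$ is a local diffeomorphism fixing $0$.

All zeros of $\rho$ are critical, so the same holds for $s$. At a zero $\mu$ of $s$ we thus have $v=0$, $\nabla\rho(a)=0$ and $\psi(\mu)=a$. We have proved:

$(**)$ *Near $\lambda_0$, the correspondence $\lambda\mapsto\ker A_\lambda$ is the restriction of a diffeomorphism that carries $\{\Delta=0\}$ onto $\{\rho=0\}$. Moreover, $\Delta$ changes sign at a point if and only if $\rho$ changes sign at the corresponding point.*

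*Step 5. Factoring the sign of $\Delta$.*

Let $\Sigma\subset S$ be the closed set of points at which $\Delta$ changes sign. Put
$$Y=\Sigma\cap F,\qquad Y'=\Sigma\setminus F.$$
By $(**)$ and Lemma 1 i), $Y$ is open in $\Sigma$. So $Y$ and $Y'$ are disjoint compact sets, both symmetric under $\lambda\mapsto-\lambda$.

The same two statements show that $x(Y)$ is the set of unit crossing zeros. If $\lambda\in Y$ and $x(\lambda)\notin V_0$, then near $\lambda$ the set $Y$ is a smooth hypersurface, which $x$ maps diffeomorphically onto a neighborhood of $x(\lambda)$ in $V\cap S^{n-1}$.

The sign of $\Delta$ extends to an odd, locally constant function $\delta:S\setminus\Sigma\to\{\pm1\}$. The open sets $S\setminus Y$ and $S\setminus Y'$ cover $S$, and $H^1(S;\mathbb Z_2)=0$. The Mayer–Vietoris sequence therefore gives locally constant functions
$$\varepsilon:S\setminus Y\to\{\pm1\},\qquad \varepsilon':S\setminus Y'\to\{\pm1\},\qquad \delta=\varepsilon\varepsilon'.$$
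They are unique up to a common sign. The pair $\varepsilon(-\lambda),-\varepsilon'(-\lambda)$ is another such factorization. Hence one of $\varepsilon,\varepsilon'$ is odd and the other is even.

Define $\varphi(\lambda)=\varepsilon(\lambda)\operatorname{dist}(\lambda,Y)$, with $\varphi=0$ on $Y$. Near a point $\lambda\in Y$ with $x(\lambda)\notin V_0$, this is a signed distance function to $Y$.

*Step 6. The function $\varepsilon$ is not odd.*

Choose a generic linear surjection $L:\mathbb R^n\to\mathbb R^{r-2}$. Its kernel meets $V\cap S^{n-1}$ transversally in finitely many points, all outside $V_0$. Let $\kappa$ be the number of antipodal pairs of crossing zeros among these points.

The map $Q(x)/|x|^2$ is defined on the projective space of $\ker L$, which is $\mathbb{RP}^r$. By Lemma 1 ii) and (T2), $\kappa$ is even.

Let $\tilde x:S\to\mathbb R^n$ be an odd continuous extension of $x|_Y$. If $\varepsilon$ were odd, then
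$$(\varphi,L\tilde x):S^{r-1}\to\mathbb R^{r-1}$$
would be an odd map with exactly $\kappa$ pairs of zeros. At each zero, $\varphi$ is a signed distance to $Y$ and $Lx|_Y$ is a local diffeomorphism. So each local degree is $\pm1$, and (T2) would make $\kappa$ odd.

*Step 7. The function $\varepsilon$ is not even.*

Suppose that $\varepsilon$ is even, so that $\varepsilon'$ is odd. By Proposition 1 i), there is $\lambda_0\in Y$ with $x_0=x(\lambda_0)\notin V_0$.

We first show that no two-dimensional subspace contained in $V$ passes through $x_0$. All zeros near $x_0$ are flat, so by $(*)$ the unit circle of such a subspace would consist of flat zeros. Its preimage under the homeomorphism of Step 2 would be a connected subset of $F\subset S\setminus Y'$ containing both $\lambda_0$ and $-\lambda_0$. This is impossible because $\varepsilon'$ is odd and locally constant.

Choose an odd continuous extension $\tilde x$ of $x|_Y$ which, near $\pm\lambda_0$, is $x$ composed with the nearest-point projection onto $Y$. For $\lambda\ne\pm\lambda_0$, let $\Pi_\lambda$ be the orthogonal projection onto $\{\lambda_0,\lambda\}^\perp$. Let $\pi$ be the orthogonal projection onto $\lambda_0^\perp$. Define
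$$G(\lambda)=\Pi_\lambda Q(x_0,\tilde x(\lambda))+\varphi(\lambda)\,\pi\lambda\ \in\ \lambda_0^\perp .$$
This map is continuous and odd on $S\setminus\{\pm\lambda_0\}$.

The two summands are orthogonal, so $G(\lambda)=0$ would force $\lambda\in Y$. For such $\lambda$, the vector $Q(x_0,x(\lambda))$ is orthogonal to both $\lambda_0$ and $\lambda$, so it would vanish. Then $x_0$ and $x(\lambda)$ would span a two-dimensional subspace contained in $V$. Hence $G$ has no zeros.

For unit vectors $\mu\in\lambda_0^\perp$ and $0<t\le\pi/2$, put $G_t(\mu)=G(\lambda_0\cos t+\mu\sin t)$. These maps $S^{r-2}\to\lambda_0^\perp\setminus\{0\}$ are homotopic to one another, and $G_{\pi/2}$ is odd. By (T3), they all have odd degree.

Let $J$ and $l$ be the differentials of $\tilde x$ and $\varphi$ at $\lambda_0$. Near $\lambda_0$ we have $Q(\tilde x)=0$, and so $2Q(x_0,\tilde x)=-Q(\tilde x-x_0)$. It follows that $Q(x_0,J\mu)=0$ and that, uniformly in $\mu$ as $t\downarrow0$,
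$$t^{-2}G_t(\mu)\longrightarrow G_0(\mu)=-\tfrac12\Pi_\mu Q(J\mu)+l(\mu)\mu .$$
The map $G_0$ is even. By (T3), it must vanish at some unit vector $\mu$.

Then $l(\mu)=0$, so $\mu$ is the velocity at $\lambda_0$ of a curve $\lambda(t)$ in $Y$. The vector $t^{-2}Q(x_0,x(\lambda(t)))$ is orthogonal to $\lambda_0$ and to $(\lambda(t)-\lambda_0)/t$, and it tends to $-\frac12Q(J\mu)$. Therefore $Q(J\mu)=\Pi_\mu Q(J\mu)=0$.

Differentiating $A_{\lambda(t)}x(\lambda(t))=0$ gives $A_{\lambda_0}J\mu=-A_\mu x_0$. This is nonzero because $x_0$ has corank one, so $J\mu\notin\mathbb Rx_0$. Thus $x_0$ and $J\mu$ span a two-dimensional subspace contained in $V$, which we have excluded.

Steps 6 and 7 contradict Step 5. This completes Case 2 and the proof. □

The following elementary examples give the matching lower bounds.

**Example 1** Let $r$ be odd. Define $Q(B,w)=Bw$, where $B$ is a skew-symmetric $r\times r$ matrix and $w\in\mathbb R^r$. For $r=3$ this is the vector product.

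We have $\lambda Q(B,w)=-(B\lambda)\cdot w$, and $B\lambda$ ranges over $\lambda^\perp$. Hence $i(Q)=r-1$.

Suppose that $Bw=0$. If $w\ne0$, take $\lambda=w$. If $w=0$, take any nonzero $\lambda\in\ker B$, which exists because $r$ is odd. In both cases $\lambda\cdot(B'w+Bw')=0$ for every skew-symmetric $B'$ and every $w'$. Thus $Q$ has no regular zero.

**Example 2** For $r=2$, the familiar map $Q(x,y)=(x^2-y^2,2xy)$ has $i(Q)=1$ and vanishes only at the origin.

**Example 3** Let $r\ge4$ be even. Append the component $|y|^2-|z|^2$, in new variables $y,z\in\mathbb R^{r-2}$, to the map of Example 1 with $r-1$ components. The resulting map has $i(Q)=r-2$. It has no regular zero, because its first $r-1$ components have none.

**Theorem 3** *For every $r\ge1$, the number $\theta(r)$ in (1) is the least integer with the following property: every quadratic map $Q$ from a real vector space to $\mathbb R^r$ with $i(Q)\ge\theta(r)$ has a regular zero.*

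*Proof* For $r=1$, an indefinite form has a regular zero. For $r\ge2$, the condition $i(Q)\ge r$ makes $Z$ empty, so Theorem 1 applies. Theorem 2 gives the smaller bound for even $r\ge4$. Examples 1–3 prove minimality. □

## 5 Regular feasible points and necessary conditions for (P)

Let $X$ be a Banach space. Suppose that $h(\bar x)=0$ and that $h$ is twice Fréchet differentiable at $\bar x$; in particular, $h$ is differentiable near $\bar x$. Let $d\ge1$ be the codimension of the range of $h'(\bar x)$ in $\mathbb R^r$, and let $\pi$ be the orthogonal projection onto the orthogonal complement of that range. Define
$$Q_h:\ker h'(\bar x)\to\mathbb R^d,\qquad Q_h(v)=\pi h''(\bar x)(v)(v).$$

The next lemma is a standard part of the theory of 2-regularity [7,16]. We include the proof under the present differentiability assumption.

**Lemma 5** *If $v$ is a regular zero of $Q_h$, then for small $t>0$ there are points $x(t)=\bar x+tv+o(t)$ such that $h(x(t))=0$ and $h'(x(t))$ is onto.*

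*Proof* Choose a subspace $X_1$ that $h'(\bar x)$ maps isomorphically onto its range. Choose $X_2\subset\ker h'(\bar x)$ that $Q_h'(v)$ maps isomorphically onto $\mathbb R^d$. On bounded subsets of $X_1\times X_2$, as $t\downarrow0$,
$$t^{-2}h\big(\bar x+t(v+y_2)+t^2y_1\big)\longrightarrow h'(\bar x)y_1+\tfrac12h''(\bar x)(v+y_2)(v+y_2)$$
uniformly, together with first derivatives. The limit has a zero $(y_1^*,0)$ at which its derivative is invertible. By degree theory, the maps on the left have zeros tending to $(y_1^*,0)$. For small $t$, their derivatives at these zeros are invertible. □

**Theorem 4** *If $i(Q_h)\ge\theta(d)$, then $\bar x$ is a limit of points $x$ such that $h(x)=0$ and $h'(x)$ is onto. For every $d\ge1$, this statement becomes false if $\theta(d)$ is replaced by $\theta(d)-1$.*

*Proof* Combine Theorem 3 with Lemma 5. For the last assertion, take $\bar x=0$ and let $h$ be one of the maps in Examples 1–3. □

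Now let $\bar x$ be feasible for (P), with active index set $I(\bar x)$. Assume that the $f_k$ and the active $g_i$ are Lipschitz near $\bar x$, and that the other $g_i$ are continuous at $\bar x$. The point $\bar x$ is a *weak local minimum* if no nearby feasible point strictly decreases all the objectives.

Write $F^\circ$ and $\partial F$ for Clarke's directional derivative and subdifferential of a function $F$ [10]. Define the sublinear function
$$\Phi(u)=\max\{f_k^\circ(\bar x;u),\ g_i^\circ(\bar x;u):1\le k\le p,\ i\in I(\bar x)\}$$
and the subspace
$$E_0=\{z\in\ker h'(\bar x):\Phi(z)\le0,\ \Phi(-z)\le0\}.$$

**Corollary 1** *Under the assumptions of this section, let $\bar x$ be a weak local minimum of (P), and suppose that $i(Q_h|_{E_0})\ge\theta(d)$. Then there are numbers $\alpha_k,\beta_i\ge0$, not all zero, and $\nu\in\mathbb R^r$ such that*
$$0\in\sum_{k=1}^p\alpha_k\,\partial f_k(\bar x)+\sum_{i\in I(\bar x)}\beta_i\,\partial g_i(\bar x)+h'(\bar x)^*\nu .$$
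*If some $u\in\ker h'(\bar x)$ satisfies $g_i^\circ(\bar x;u)<0$ for all $i\in I(\bar x)$, then $\alpha\ne0$.*

*Proof* Suppose that $\Phi(u)<0$ for some $u\in\ker h'(\bar x)$. By Theorem 3, $Q_h|_{E_0}$ has a regular zero. By the implicit function theorem, for small $\eta>0$ there is $z\in E_0$ such that $v=z+\eta u$ is a regular zero of $Q_h$. Then $\Phi(v)\le\eta\Phi(u)<0$. For small $t$, the points $x(t)$ of Lemma 5 are feasible and strictly decrease every objective. This is a contradiction.

Hence $\Phi\ge0$ on $\ker h'(\bar x)$. The Hahn–Banach theorem gives $\zeta\in X^*$ with $\zeta\le\Phi$ that vanishes on this kernel. The inequality places $\zeta$ in the convex hull of the subdifferentials, and the vanishing gives $\zeta=-h'(\bar x)^*\nu$ for some $\nu$. This proves the inclusion. If $\alpha=0$, evaluating it at a vector $u$ as in the last assertion gives $0<0$. □

**Remark 1** Unlike the results for degenerate constraints in [11,12], Corollary 1 needs no third derivative, and it allows nonzero zeros of $Q_h$ that are not regular. Its conclusion is of first order. We do not claim that its index bound is optimal; the sharpness statements concern Theorems 3 and 4.

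## 6 Conclusions

We determined the least uniform index bound that forces a quadratic map into $\mathbb R^r$ to have a regular zero. The classical bound $r$ is optimal for odd $r$ and for $r=2$, while for every even $r\ge4$ the optimal bound is $r-1$. For odd $r\ge3$, a map of index $r-1$ can lack regular zeros only if its combinations of rank $2r-2$ form a set of codimension at most one. We have not classified these exceptional maps. With $r$ replaced by the corank, the same bound is the sharp index condition for a degenerate point of a twice differentiable equality constraint to be a limit of regular points of that constraint.

## References

1. Agrachev, A.A.: Quadratic mappings in geometric control theory. J. Soviet Math. **51**, 2667–2734 (1990)
2. Agrachev, A., Lerario, A.: Systems of quadratic inequalities. Proc. London Math. Soc. **105**, 622–660 (2012)
3. Agrachev, A.A., Sachkov, Yu.L.: Control Theory from the Geometric Viewpoint. Springer, Berlin (2004)
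4. Agrachev, A.A., Sarychev, A.V.: Abnormal sub-Riemannian geodesics: Morse index and rigidity. Ann. Inst. H. Poincaré Anal. Non Linéaire **13**, 635–690 (1996)
5. Arutyunov, A.V.: Optimality Conditions: Abnormal and Degenerate Problems. Kluwer, Dordrecht (2000)
6. Arutyunov, A.V., Karamzin, D.Yu.: Regular zeros of quadratic maps and their application. Sb. Math. **202**, 783–806 (2011)
7. Avakov, E.R.: Extremum conditions for smooth problems with equality-type constraints. U.S.S.R. Comput. Math. Math. Phys. **25**(3), 24–32 (1985)
8. Boarotto, F., Monti, R., Palmurella, F.: Third order open mapping theorems and applications to the end-point map. arXiv:1907.11016 (2019)
9. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
10. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
11. Constantin, E.: Necessary conditions for weak efficiency for nonsmooth degenerate multiobjective optimization problems. J. Global Optim. **75**, 111–129 (2019)
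12. Constantin, E.: Necessary conditions for weak minima and for strict minima of order two in nonsmooth constrained multiobjective optimization. J. Global Optim. **80**, 177–193 (2021)
13. Hatcher, A.: Algebraic Topology. Cambridge University Press, Cambridge (2002)
14. Milnor, J.W., Stasheff, J.D.: Characteristic Classes. Princeton University Press, Princeton (1974)
15. Tougeron, J.-C.: Idéaux de fonctions différentiables. Springer, Berlin (1972)
16. Tret'yakov, A.A.: Necessary and sufficient conditions for optimality of p-th order. U.S.S.R. Comput. Math. Math. Phys. **24**(1), 123–127 (1984)
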